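# On the number of principal components that residual lengths can count

Claude

*Autonomous unpublished manuscript*

## Summary

Jung, Lee and Ahn (2018) estimate the number $m$ of principal components by removing sample components until the squared lengths of the $n$ residuals are no longer right-skewed. They prove consistency for fixed $m$. We determine how large $m$ can be. The data are normal, the dimension and the effective rank of the noise are of larger order than $n^2$, and each component has at least $\theta/m$ times the total noise variance, with $\theta$ fixed. Their skewness estimator is then uniformly consistent for $1\le m\le(1-\varepsilon)(\theta n)^{3/4}$, and no location-scale invariant test of symmetry or normality extends this range to $(1+\varepsilon)(\theta n)^{3/4}$. If the invariant tests need not keep their level at the normal distribution, uniform consistency over $1\le m\le M$ is possible if and only if $M=o(n^{7/9})$. With arbitrary tests of the current residual lengths, it is possible if and only if $M=o(n^{5/6})$. The lower bounds rest on a total variation approximation to the whole diagonal of a randomly rotated symmetric matrix.

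*Some key words:* High dimension, low sample size; Local asymptotic normality; Lower bound; Pervasive factor; Random orthogonal matrix; Skewness test.

## 1. Introduction

Principal component analysis of high-dimensional data requires a decision on how many components to keep. Let $\mathcal X=[X_1,\ldots,X_n]^{\rm T}$ be an $n\times d$ matrix, with $d\gg n$, whose rows are independent with mean zero and principal component variances $\lambda_1\ge\cdots\ge\lambda_d$. In the pervasive factor model, $\lambda_i=\sigma_i^2d$ for $i\le m$, and the remaining variances add up to $\tau^2d$. With $\hat u_i$ the sample principal component directions, the squared residual lengths are

$$R_j(k)=\frac1d\Big\|X_j-\sum_{i=1}^k\hat u_i\hat u_i^{\rm T}X_j\Big\|^2,\qquad R(k)=\{R_1(k),\ldots,R_n(k)\}.$$

Jung et al. (2018) test $H_k:m=k$ against $m>k$ by testing $R(k)$ for right skewness, and they estimate $m$ by the first $k$ that is accepted. They use the skewness test of D'Agostino (1970) or the triples test of Randles et al. (1980), and note that other tests of symmetry could be substituted. Their Theorem 3 gives consistency of the first version, $\hat m_D$, when $m$ is fixed, $d\to\infty$ and then $n\to\infty$.

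In their data examples, however, $\hat m_D=22$ with $n=102$, and $\hat m_D=151$ with $n=500$. This raises two questions. How fast can $m$ grow before consistency is lost, and would a better test help?

We answer both when the components together have at least $\theta$ times the variance of the noise, in the sense that $\sigma_m^2\ge\theta\tau^2/m$. For normal data under the noise and dimension conditions of Section 3.1, the limits are as follows.

| Tests applied to $R(k)$ at step $k$ | Largest $m$ that can be counted |
|---|---|
| The skewness test used by Jung et al. | $\{1+o(1)\}(\theta n)^{3/4}$ |
| Best location-scale invariant test of symmetry or normality | $\{1+o(1)\}(\theta n)^{3/4}$ |
| Best location-scale invariant tests | $o(n^{7/9})$ |
| Best tests of any kind | $o(n^{5/6})$ |

Thus $\hat m_D$ is optimal among tests of its kind, including the constant, but moving its critical values improves the exponent. The lower bounds also apply to any larger model that contains ours. The matching consistency results are proved for normal data only.

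Related work is discussed in Section 4. We conclude in Section 5 with the approximation behind the lower bounds. All proofs are in the supplementary material that follows.

## 2. Sequential tests with many components

### 2.1. Motivation

Let $S=d^{-1}\mathcal X\mathcal X^{\rm T}=V\,{\rm diag}(\mu_1,\ldots,\mu_n)V^{\rm T}$, where $\mu_1\ge\cdots\ge\mu_n$. The singular value decomposition of $\mathcal X$ gives

$$R_j(k)=\sum_{i>k}\mu_iV_{ji}^2.\tag{1}$$

For normal data the law of $S$ is orthogonally invariant. We may therefore take $V$ to be uniformly distributed on the orthogonal group and independent of the $\mu_i$.

A heuristic calculation explains the three exponents. Put

$$\beta=n\sigma_m^2/\tau^2,$$

and consider the last step at which rejection is required, $k=m-1$. The rows of $V$ have unit length, so $n\{R_j(k)/\tau^2-1\}$ behaves like

$$\beta z_m^2-z_1^2-\cdots-z_k^2,$$

with independent standard normal $z_i$. Its second, third and fourth cumulants are $2(\beta^2+k)$, $8(\beta^3-k)$ and $48(\beta^4+k)$. Each removed component contributes left skewness, which eventually conceals the component that remains.

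The skewness is positive only if $\beta^3>k$. It differs detectably from its value at $\beta=0$ if $\beta^3k^{-3/2}\gg n^{-1/2}$, and the variance does so if $\beta^2/k\gg n^{-1/2}$. With $\beta=\theta n/m$, these conditions give the exponents $3/4$, $7/9$ and $5/6$.

Moreover, when $\beta^3=k\asymp n^{3/4}$, the skewness vanishes and the excess kurtosis is only of order $n^{-1/2}$. The residual lengths should then be hard to tell from a normal sample. Proving this requires control of all $n$ dependent lengths at once.

### 2.2. Test statistics

A *sequential rule* consists of Borel rejection regions $\mathcal R_0,\ldots,\mathcal R_{n-1}\subset\mathbb R^n$ and the estimator

$$\hat m=\min\{k:R(k)\notin\mathcal R_k\},$$

with $\hat m=n$ if every test rejects. The regions may depend on $n$, $d$ and the constants that define the model class.

The rule is *invariant* if every region is unchanged by the maps $x\mapsto a(1,\ldots,1)^{\rm T}+bx$ with $b>0$. An invariant rule is *calibrated at the normal distribution*, with level $\alpha\in(0,1)$, if a normal random sample falls in $\mathcal R_k$ with probability at most $\alpha+o(1)$, uniformly in $k$. This covers both proposals of Jung et al. (2018), and every invariant test of symmetry or normality of asymptotic level $\alpha$.

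Let $b_k$ be the sample skewness coefficient of $R(k)$. The estimator $\hat m_D$, at a fixed level $\alpha$, rejects when $b_k$ exceeds a critical value that is $O(n^{-1/2})$.

We use two further rules, both involving a slowly diverging sequence $\zeta_n$. For $k\ge1$ put

$$g_k=-\frac{1-2k/n}{\{k(1-k/n)\}^{1/2}},\qquad g_k^*=\min(0,\,g_k+k^{-3/2}),$$

and let $g_0^*=0$. The *recentred skewness rule* $\hat m_S$ rejects when

$$b_k>8^{1/2}g_k^*+\zeta_nn^{-1/2}.$$

The *dispersion rule* $\hat m_V$ always rejects $H_0$, and for $k\ge1$ rejects when

$$v_k=\frac{n-k}{2k}\sum_{j=1}^n\Big\{\frac{R_j(k)}{\bar R(k)}-1\Big\}^2>(1+k^{-1})(1+\zeta_nn^{-1/2}),$$

where $\bar R(k)$ is the average of the $R_j(k)$.

## 3. Asymptotic limits on the number of components

### 3.1. Models

Limits are taken as $n\to\infty$, and the model may depend on $n$.

*Condition 1.* The $X_j$ are independent $N_d(0,\Sigma)$ vectors, and $\lambda_i=\sigma_i^2d$ $(i=1,\ldots,m)$, where $\sigma_1^2\ge\cdots\ge\sigma_m^2>0$.

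*Condition 2.* The noise variances satisfy $\sum_{i>m}\lambda_i=\tau^2d>0$ and $\sum_{i>m}\lambda_i^2\le C_0\tau^4d$, for a fixed $C_0>1$. The dimension satisfies $d/n^2\to\infty$.

Fix $\theta>0$. For $1\le M<n$, let $\mathcal M(M)$ contain all models that satisfy these conditions and

$$1\le m\le M,\qquad \sigma_m^2\ge\theta\tau^2/m.$$

The noise level $\tau^2$ is unknown, and the $\sigma_i^2$ need not be separated or bounded above. If they all equal their lower bound, the components explain the proportion $\theta/(1+\theta)$ of the total variance. Write

$${\rm err}(\hat m)=\sup_{\mathcal M(M)}{\rm pr}(\hat m\ne m).$$

Since $d$ may grow arbitrarily fast, the results also cover the order of limits used by Jung et al. (2018). Our lower bounds use equal $\sigma_i^2$. These can be made distinct, as in that paper, with an arbitrarily small change in total variation that does not depend on $d$.

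### 3.2. The case of tests calibrated at the normal distribution

We first give a sharp criterion for the skewness estimator along any sequence of models.

**Theorem 1.** *Assume Conditions 1 and 2, and let $1\le m\le n^a$ for a fixed $a<1$. Fix any level $\alpha\in(0,1)$.*

*(i) If $\liminf\beta^3/m>1$, then ${\rm pr}(\hat m_D=m)\to1$.*

*(ii) If $m\to\infty$ and $\limsup\beta^3/m<1$, then ${\rm pr}(\hat m_D<m)\to1$.*

*(iii) If the $\sigma_i^2$ are equal, $\beta\to\infty$ and $\beta^3/m\to0$, then $(m-\hat m_D)\beta^3/m\to1$ in probability.*

In Cases I and II of the simulations of Jung et al. (2018), $\beta^3\approx64$ and $m\le10$, well within the range of part (i). Part (iii) measures the failure beyond the threshold. With $\sigma_i^2=\theta\tau^2/m$, about $m^4/(\theta n)^3$ components are missed, a number that diverges but is small relative to $m$.

Our next result shows that substituting another test of symmetry or normality does not move the threshold. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

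**Theorem 2.** *Consider the class $\mathcal M(M)$.*

*(i) If $\limsup M/n^{3/4}<\theta^{3/4}$, then ${\rm err}(\hat m_D)\to0$.*

*(ii) If $\liminf M/n^{3/4}\ge\rho>\theta^{3/4}$, then every rule calibrated at the normal distribution with level $\alpha$ satisfies*

$$\liminf{\rm err}(\hat m)\ge\Phi(z_\alpha-6^{1/2}\rho^{-2/3})>0.$$

In particular, if $M/n^{3/4}\to\infty$, the worst-case error is at least $1-\alpha-o(1)$. The proof chooses the signal strength so that the skewness of the last component cancels that of the first $m-1$. The term $6^{1/2}\rho^{-2/3}$ is the information left in the kurtosis.

### 3.3. The case of general tests

Under $H_k$ with large $k$, the residual lengths are left-skewed by a known amount. A sample that is less left-skewed than this is already evidence of a further component. Using this fact gives the best possible order among invariant rules, and dropping invariance gives one further improvement.

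**Theorem 3.** *Consider the class $\mathcal M(M)$.*

*(i) An invariant sequential rule with ${\rm err}(\hat m)\to0$ exists if and only if $M=o(n^{7/9})$. In that case $\hat m_S$ is such a rule, if $\zeta_n\to\infty$ slowly enough. If $\liminf M/n^{7/9}\ge\rho>0$, every invariant sequential rule satisfies*

$$\liminf{\rm err}(\hat m)\ge\Phi(-3^{-1/2}\theta^3\rho^{-9/2}).$$

*(ii) A sequential rule with ${\rm err}(\hat m)\to0$ exists if and only if $M=o(n^{5/6})$. In that case $\hat m_V$ is such a rule, if $\zeta_n\to\infty$ slowly enough. If $\liminf M/n^{5/6}\ge\rho>0$, every sequential rule satisfies*

$$\liminf{\rm err}(\hat m)\ge\Phi(-2^{-3/2}\theta^2\rho^{-3}).$$

Both bounds tend to $1/2$ as $\rho\to\infty$. Beyond the respective thresholds, the permitted tests of $R(k)$ cannot distinguish $m=k$ from $m=k+1$.

## 4. Existing results to compare

Growing numbers of components have been studied for methods based on eigenvalues. Cai et al. (2020) obtain limit laws with $m=o(n^{1/6})$. Hu et al. (2020) give consistent information criteria for normal data with $m=o(n^{1/3})$ when $d\asymp n$, and Jha (2026) allows nearly $n^{1/3}$ components in a rank-based parallel analysis. These are sufficient conditions for other procedures under other assumptions. We know of no published result for residual-length tests with growing $m$, nor of a lower bound for that class.

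Theorems 2 and 3 are limits of the method, in which the decision at step $k$ is based on $R(k)$ alone. By Lemma S2 below, the eigenvalue count $\#\{i:\mu_i>2\mu_n\}$ is uniformly consistent on $\mathcal M(M)$ for every $M=o(n)$. A procedure that compares different steps can recover the eigenvalues from (1), and is not subject to our bounds.

On the probabilistic side, the closest work is that of Meckes & Meckes (2020). They approximate collections of linear functionals of a randomly rotated matrix, including diagonal entries, by normal vectors. Jiang (2006) treats blocks of the orthogonal matrix itself in total variation. A lower bound against arbitrary tests needs a total variation approximation to all $n$ diagonal entries, and for Theorem 3 it must remain valid when their joint law is far from normal.

## 5. Residual lengths in total variation

We conclude with that approximation. Let $A$ be a nonrandom $n\times n$ diagonal matrix with

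$${\rm tr}A=0,\qquad{\rm tr}A^2=1,\qquad\gamma={\rm tr}A^3,\qquad\kappa={\rm tr}A^4.\tag{2}$$

Let $V$ be uniform on the orthogonal group, and let $y$ be the diagonal of $Y=2^{-1/2}nVAV^{\rm T}$. By (1), conditionally on the eigenvalues, $R(k)$ has this form up to location and scale. The entries of $y$ sum to zero, so $y$ is determined by its orthonormal Helmert contrasts

$$\xi_N=\Big(\frac N{N-1}\Big)^{1/2}\Big(y_N-\frac1N\sum_{j\le N}y_j\Big)\qquad(N=2,\ldots,n).$$

Let $\varphi$ be the standard normal density, ${\rm He}_3(x)=x^3-3x$ and ${\rm He}_4(x)=x^4-6x^2+3$. Define

$$\psi_{s,\gamma,\kappa}(x)=\{\varphi(x/s)/s\}^{1/2}\Big\{1+\frac{2^{1/2}\gamma}{6}{\rm He}_3(x/s)+\frac\kappa4{\rm He}_4(x/s)\Big\}.$$

Let $q_{s,\gamma,\kappa}$ be the density proportional to $\psi_{s,\gamma,\kappa}^2$, and let $Q_{s,\gamma,\kappa}$ be the law of $n-1$ independent draws from it. We write $\mathcal L$ for a law and ${\rm TV}$ for total variation distance.

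**Theorem 4.** *Under (2), if $\gamma=o(n^{-1/4})$ and $\kappa=o(n^{-2/5})$, then*

$${\rm TV}\{\mathcal L(\xi_2,\ldots,\xi_n),\,Q_{1,\gamma,\kappa}\}\to0.$$

**Corollary 1.** *Under (2), the total variation distance between $y$ and a standard normal sample centred at its mean tends to zero if and only if $\gamma=o(n^{-1/2})$ and $\kappa=o(n^{-1/2})$.*

In the range of Theorem 4, the shape of the residual lengths thus carries asymptotically no information about the eigenvalues beyond the two numbers $\gamma$ and $\kappa$.

## Supplementary material

### S1. Sample moments

Throughout, $C$ and $c$ are positive constants, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $\|\cdot\|_F$ is the Frobenius norm. Uniform statements over $\mathcal M(M)$ are proved along an arbitrary sequence of models.

We use two standard inequalities. First, if $w$ is uniform on the unit sphere of $\mathbb R^N$ and $B$ is symmetric, then

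$$\|Nw^{\rm T}Bw\|_p\le|{\rm tr}B|+C_p\|B\|_F.\tag{S1}$$

Indeed, if $z$ is standard normal and $w=z/\|z\|$, then $Nw^{\rm T}Bw=E(z^{\rm T}Bz\mid w)$, so the usual bound for normal quadratic forms applies.

Second, smooth functions on $SO(n)$ satisfy $\|F-EF\|_p\le C_pn^{-1/2}\|\,|\nabla F|\,\|_p$ for $p\ge2$. This follows from the logarithmic Sobolev inequality with constant $O(1/n)$ (Meckes, 2019, Ch. 5; Aida & Stroock, 1994). Changing the sign of a column of $V$ does not change $Y$, so the inequality applies to functions of $Y$. If $F(Y)$ has Euclidean gradient $D$, its derivative along a skew-symmetric direction $\Omega$ is ${\rm tr}\{\Omega(YD-DY)\}$. Hence

$$\|F-EF\|_p\le C_pn^{-1/2}\big\|\,\|YD\|_F\big\|_p.\tag{S2}$$

**Lemma S1.** *Let $\langle y^r\rangle=n^{-1}\sum_jy_j^r$, and let $b$ be the sample skewness of $y$. Uniformly under (2), for every $p\ge2$,*

$$\|\langle y^2\rangle-1\|_p+\|\langle y^3\rangle-8^{1/2}\gamma\|_p+\|\langle y^4\rangle-3-12\kappa\|_p\le C_pn^{-1/2}.$$

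*Consequently ${\rm pr}(|b-8^{1/2}\gamma|\ge u)\le C_p(n^{1/2}u)^{-p}$ for $0<u\le1$.*

*Proof.* The second, third and fourth moments of $2^{-1/2}z^{\rm T}Az$ are $1$, $8^{1/2}\gamma$ and $3+12\kappa$. Those of $y_j$ follow on dividing by $E(\|z\|^2/n)^r=1+O(1/n)$.

For $F=\langle y^r\rangle$ we have

$$\|YD\|_F^2=r^2n^{-2}\sum_jy_j^{2r-2}(Y^2)_{jj}.$$

By (S1), $\|y_j\|_p\le C_p$ and $\|(Y^2)_{jj}\|_p\le C_pn$, so (S2) gives the first claim. The second follows from $b=\langle y^3\rangle/\langle y^2\rangle^{3/2}$ and $|\gamma|\le1$. ∎

### S2. The eigenvalues

Put $t=(n-m)^{-1}\sum_{i>m}\mu_i$, $\nu_i=\mu_i/t-1$ and $e=\sum_{i>m}\nu_i^2$. Then $\sum_{i>m}\nu_i=0$ and $\nu_m\ge0$. For a given $k\le m$, let $a_i=-1$ for $i\le k$ and $a_i=\nu_i$ for $i>k$. Define

$$T_r=\sum_{k<i\le m}\nu_i^r,\qquad\bar a=\frac{T_1-k}n,\qquad\pi_r=\sum_{i=1}^n(a_i-\bar a)^r.$$

With $A=\pi_2^{-1/2}{\rm diag}(a_i-\bar a)$, equation (1) becomes

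$$R_j(k)=\frac tn\{n-k+T_1+(2\pi_2)^{1/2}y_j\}.\tag{S3}$$

The corresponding values in (2) are $\gamma_k=\pi_3/\pi_2^{3/2}$ and $\kappa_k=\pi_4/\pi_2^2$. Expansion gives

$$\begin{aligned}\pi_2&=k+T_2+e-(T_1-k)^2/n,\\ \pi_3&=T_3-k+O(e^{3/2})-3(T_1-k)(k+T_2+e)/n+2(T_1-k)^3/n^2.\end{aligned}\tag{S4}$$

Suppose that $e\le1$, and that either $\nu_m\ge1$ or $k=m$. Then $T_1\le T_2\le T_3$, $T_1^2\le mT_2$, $T_1T_2\le mT_3$ and $T_1^3\le m^2T_3$. Therefore

$$\begin{aligned}\pi_2&=k(1-k/n)+T_2\{1+O(m/n)\}+e,\\ \pi_3&=-k(1-k/n)(1-2k/n)+T_3\{1+O(m/n)\}+O(e).\end{aligned}\tag{S5}$$

Let $Z=(z_{ij})$ be the $m\times n$ matrix of standardized scores, let $W=(\sigma_iz_{ij})$, and let $\ell_1\ge\cdots\ge\ell_n$ be the eigenvalues of $W^{\rm T}W$.

**Lemma S2.** *Assume Conditions 1 and 2 and $1\le m=o(n)$. Then $e=o_p(1)$, $t=\tau^2\{1+o_p(n^{-1/2})\}$ and, uniformly in $i\le m$,*

$$\nu_i=\tau^{-2}\ell_i\{1+o_p(n^{-1/2})\}+o_p(1),\qquad\ell_i=n\sigma_i^2\{1+o_p(1)\}.$$

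*Moreover, the following hold.*

*(a) $\gamma_m=g_m+o_p(m^{-3/2})$.*

*(b) Fix $\delta>0$. With probability tending to one, if $\nu_m\ge1$, then $\gamma_k\ge c_\delta m^{-1/2}$ for every $k$ with $T_3\ge(1+\delta)m$.*

*(c) If $\beta\to\infty$, then uniformly over $k<m$ with $T_3\le2m$, we have $k=m\{1+o_p(1)\}$ and $\gamma_k=g_k+T_3k^{-3/2}\{1+o_p(1)\}$.*

*Proof.* We have

$$E\|S-W^{\rm T}W-\tau^2I\|_F^2=n(n+1)d^{-2}\sum_{i>m}\lambda_i^2=o(\tau^4).$$

The Hoffman–Wielandt inequality gives $\sum_i(\mu_i-\ell_i-\tau^2)^2=o_p(\tau^4)$. Since $\ell_i=0$ for $i>m$, the claims about $e$, $t$ and $\nu_i$ follow. For $i\le m$, $\ell_i/\sigma_i^2$ lies between the squares of the extreme singular values of $Z$. These singular values are $n^{1/2}+O_p(m^{1/2})$ (Davidson & Szarek, 2001).

Part (a) is (S5) with $T_r=0$.

In part (b), (S5) gives $\pi_3\ge c_\delta T_3$. Also $\pi_2\le m+T_2\le2m^{1/3}T_3^{2/3}$, by Hölder's inequality and $T_3\ge m$.

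In part (c), $m-k\le2m/\nu_m^3=o_p(m)$ and $T_2\le T_3/\nu_m=o_p(k)$. Thus (S5) gives

$$\gamma_k=[g_k+T_3k^{-3/2}\{1+o_p(1)\}]\{1+O_p(T_2/k)\},$$

and $|g_k|T_2/k=o_p(T_3k^{-3/2})$. ∎

### S3. Proofs of Theorem 1 and of the consistency statements

We apply Lemma S1 conditionally on the eigenvalues, and write $l=m-k$.

*Theorem 1.* Suppose that $|\gamma_k|\ge cm^{-1/2}$. The critical value is $O(n^{-1/2})$, so the skewness test rejects or accepts according to the sign of $\gamma_k$, except with probability $C_p(m/n)^{p/2}$. For large $p$, the sum of these probabilities over $k\le m$ tends to zero.

In case (i), with probability tending to one, $\nu_m^3\ge(1+\delta)m$ for some fixed $\delta>0$. Lemma S2(b) then gives rejection at all $k<m$, and Lemma S2(a) gives acceptance at $k=m$.

In case (ii), take $k=m-1$. With probability tending to one, $0\le\nu_m^3\le(1-\delta)m$. By (S4), $\pi_3=\nu_m^3-m+o_p(m)$ and $\pi_2=m+o_p(m)$. Hence $H_{m-1}$ is accepted.

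In case (iii), $T_3=l\beta^3\{1+o_p(1)\}$ uniformly in $l$. Lemma S2(b) gives rejection for all $l\ge(1+2\delta)m/\beta^3$. At $l=\lfloor(1-\delta)m/\beta^3\rfloor$, Lemma S2(c) gives $\gamma_k=-\{\delta+o_p(1)\}m^{-1/2}$, and hence acceptance. Here $\delta\in(0,1)$ is arbitrary. ∎

*Theorem 2(i).* On $\mathcal M(M)$ we have $\beta^3/m\ge(\theta n)^3/M^4$, so Theorem 1(i) applies. ∎

*Consistency of $\hat m_S$.* Let $\Lambda_n=n^{7/2}M^{-9/2}\to\infty$, and take $\zeta_n\to\infty$ with $\zeta_n=o(\Lambda_n)$ and $\zeta_n\le\log n$. By Lemma S2(a), $\gamma_m\le g_m^*$ with probability tending to one. Lemma S1 then shows that $H_m$ is accepted with probability tending to one.

For $k<m$, apply Lemma S2(b) if $T_3\ge2m$, and Lemma S2(c) otherwise. Since $T_3\ge l\nu_m^3$ and $\beta\ge\theta n/M\to\infty$, with probability tending to one

$$n^{1/2}(\gamma_k-g_k^*)\ge c\min\{l\Lambda_n,(n/M)^{1/2}\}\qquad(0\le k<m).$$

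On this event, the conditional probability of any acceptance before $m$ is at most

$$C_p\sum_{l\ge1}(l\Lambda_n)^{-p}+C_pM(M/n)^{p/2},$$

which tends to zero for large $p$. ∎

*Consistency of $\hat m_V$.* Now let $\Lambda_n=n^{5/2}M^{-3}\to\infty$, and choose $\zeta_n$ in the same way. By (S3),

$$v_k=s_k^2\langle y^2\rangle,\qquad s_k^2=\frac{\pi_2}{k(1-k/n)}\Big(1+\frac{T_1}{n-k}\Big)^{-2}.\tag{S6}$$

Since $s_m^2=1+o_p(1/m)$, $H_m$ is accepted with probability tending to one.

For $1\le k<m$ put $x=T_2/k$. By (S5), the first factor of $s_k^2$ is at least $1+\{1-o(1)\}x$. Also

$$\Big(1+\frac{T_1}{n-k}\Big)^2\le1+\frac{2T_2}{n-k}+\frac{mT_2}{(n-k)^2}=1+o(1)x.$$

With probability tending to one, therefore, $s_k^2\ge1+\min(x,10)/2$ and $x\ge10/k$ for all these $k$. It follows that

$$s_k^2/(1+k^{-1})\ge1+\min(x,10)/5.$$

Also $n^{1/2}x\ge cl\Lambda_n$, so acceptance requires $1-\langle y^2\rangle\ge c\min(x,1)$. By Lemma S1, the conditional probability of any such acceptance is at most $C\sum_l(l\Lambda_n)^{-2}+CM/n\to0$. ∎

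### S4. Proof of Theorem 4

We reveal the rows of $V$ one at a time and approximate the conditional law of each contrast. This handles all but a bounded number of the contrasts. The rest are handled by rotating them into off-diagonal positions.

The first lemma uses the devices of Geary (1944) for the density of a ratio and of Daniels (1954) for tilting.

**Lemma S3.** *Let $B$ be symmetric of order $N\ge3$, with ${\rm tr}B=0$, ${\rm tr}B^2=1$, ${\rm tr}B^3=\gamma$ and ${\rm tr}B^4=\kappa$. Let $f$ be the density of $X=2^{-1/2}Nw^{\rm T}Bw$, where $w$ is uniform on the sphere. Then*

$$\|f^{1/2}-\psi_{1,\gamma,\kappa}\|_{L^2(\mathbb R)}\le C\epsilon,\qquad\epsilon=\gamma^2+\kappa^{5/4}+N^{-1}.$$

*Proof.* The left side is bounded, so we may assume that $\kappa$ is small. Note that $\gamma^2\le\kappa$ and $N^{-1}\le\kappa$. Put $x_0=\kappa^{-1/20}$ and fix $|x|\le x_0$. Let $c_i$ be the eigenvalues of $B-2^{1/2}xI/N$. Then $\max|c_i|\le2\kappa^{1/4}$ and $\sum c_i^2=1+2x^2/N$.

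With $w=z/\|z\|$, the variable $N^{-1}\|z\|^2(X-x)$ has the law of $2^{-1/2}\sum c_iz_i^2$. Its cumulant generating function is

$$K(v)=-\tfrac12\sum_i\log(1-2^{1/2}c_iv).$$

The length $\|z\|$ is independent of $X$, and $E\|z\|^{-2}=1/(N-2)$. So at every Lebesgue point $x$ of $f$, the density of this variable at zero is $Nf(x)/(N-2)$. Fourier inversion after tilting by $x$ gives

$$f(x)=\frac{N-2}{2\pi N}\int e^{K(x+iu)}\,du,$$

where integrability is verified below.

For $v=x+iu$ with $|u|\le x_0$, expanding the logarithms gives

$$K(v)+\frac{x^2+u^2}2=\frac{2^{1/2}}3\gamma v^3+\frac12\kappa v^4+O\{(\kappa^{5/4}+N^{-1})(1+|v|)^{10}\}.$$

The right side is bounded, so its exponential is

$$1+2^{1/2}\gamma v^3/3+\kappa v^4/2+O\{\epsilon(1+|v|)^{20}\}.$$

For all $u$, concavity of the logarithm, with $c_i^2\le1/100$ and $\sum c_i^2\ge1$, gives

$$|e^{K(x+iu)}|\le e^{K(x)}\prod_i(1+c_i^2u^2)^{-1/4}\le C\varphi(x)(1+u^2/100)^{-25}.$$

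The range $|u|>x_0$ therefore contributes $O\{\varphi(x)x_0^{-49}\}=O\{\varphi(x)\epsilon\}$. Since $\int(x+iu)^r\varphi(u)\,du={\rm He}_r(x)$, we obtain

$$f(x)=\varphi(x)\Big[1+\frac{2^{1/2}}3\gamma{\rm He}_3(x)+\frac12\kappa{\rm He}_4(x)+O\{\epsilon(1+|x|)^{20}\}\Big].$$

The inequality $|(1+u)^{1/2}-1-u/2|\le u^2/2$, valid for $u\ge-1$, now yields

$$|f^{1/2}-\psi_{1,\gamma,\kappa}|\le C\epsilon\varphi^{1/2}(1+|x|)^{40}\qquad(|x|\le x_0).$$

On $|x|>x_0$, both $f$ and $\psi_{1,\gamma,\kappa}^2$ have integral $O(x_0^{-50})=O(\epsilon^2)$; for $f$ this follows from (S1). ∎

From now on $\gamma$ and $\kappa$ again refer to $A$. Let $Y_N$ be the leading $N\times N$ block of $Y$, and let $B^\circ$ denote the traceless part of a matrix $B$. Put

$$B_N=\Big\{\frac2{N(N-1)}\Big\}^{1/2}Y_N^\circ,\qquad F_r={\rm tr}B_N^r.$$

**Lemma S4.** *For large $n$, $3\le N\le n$ and $r=2,3,4$,*

$$E(F_r-{\rm tr}A^r)^2\le C(N^{-2}+\kappa^{1/2}N^{-1}).$$

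*Proof.* We first bound the variance. Let $Y'$ consist of the first $N$ columns of $Y$. For a unit vector $x$, $\|Y'x\|$ has the law of $2^{-1/2}n\|Aw\|$, with $w$ uniform on the sphere in $\mathbb R^n$. The function $\|Aw\|$ has mean at most $n^{-1/2}$ and Lipschitz constant at most $\kappa^{1/4}$. Concentration on the sphere and a union bound over a $1/2$-net of at most $5^N$ points give

$$\big\|\,\|Y'\|_{\rm op}\big\|_4\le Cn^{1/2}(1+N^{1/2}\kappa^{1/4}).$$

By (S1) and polarization, the entries of $Y$ have bounded moments of every order, and hence so does $F_2$. The gradient $D$ of $F_r$ is supported on the leading block, with $\|D\|_F\le CN^{-1}F_2^{(r-1)/2}$. Since $\|YD\|_F\le\|Y'\|_{\rm op}\|D\|_F$, (S2) gives the variance bound.

For the means, regard $EF_r$ as a polynomial in an arbitrary traceless symmetric $A$. It is orthogonally invariant and homogeneous of degree $r$, so

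$$EF_2=c_2{\rm tr}A^2,\qquad EF_3=c_3{\rm tr}A^3,\qquad EF_4=c_4{\rm tr}A^4+c_4'({\rm tr}A^2)^2,$$

with coefficients depending only on $n$ and $N$. We estimate them from two choices of $A$.

First let $A$ be the traceless part of a rank-one projection, so that ${\rm tr}A^r=1+O(1/n)$. Then

$$B_N=n\{N(N-1)\}^{-1/2}U(ww^{\rm T}-I/N),$$

where $w$ is a unit vector and $U$ is the sum of $N$ squared coordinates of a uniform unit vector in $\mathbb R^n$. As $EU^r=(N/n)^r\{1+O(1/N)\}$, we have $EF_r=1+O(1/N)$.

Next let $A$ be the traceless part of a Gaussian orthogonal ensemble matrix with entries of order one, and average over $A$. Then $EF_4=O(n^4/N)$, $E\,{\rm tr}A^4=O(n^3)$ and $E({\rm tr}A^2)^2\ge cn^4$. Hence $|c_4'|\le C(N^{-1}+|c_4|/n)$.

Together these show that $c_2$, $c_3$ and $c_4$ are $1+O(1/N)$, and that $c_4'=O(1/N)$. ∎

Let $\mathcal F_N$ be generated by rows $N+1,\ldots,n$ of $V$, and write $q=q_{1,\gamma,\kappa}$. The next proof uses conditional Hellinger distances in the manner of Kabanov et al. (1986).

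**Lemma S5.** *Assume the conditions of Theorem 4. Fix $N_1\ge2$ and $L\ge0$, and let $Y^*$ be $\mathcal F_{n-L}$-measurable. Then*

$$\limsup_n{\rm TV}\{\mathcal L(Y^*,\xi_{n-L},\ldots,\xi_{N_1+1}),\ \mathcal L(Y^*)\otimes q^{\otimes(n-L-N_1)}\}\le CN_1^{-1/2},$$

*where $C$ is an absolute constant.*

*Proof.* Given $\mathcal F_N$, the first $N$ rows of $V$ form a uniform orthonormal basis of a fixed subspace. Thus the eigenvalues of $B_N$ are fixed, and $\xi_N$ has the law of $2^{-1/2}Nw^{\rm T}Bw$ for a matrix $B$ with those eigenvalues. As a nonzero analytic function on $SO(n)$, $B_N$ is almost surely nonzero, so this law has a density $f_N$. Also, $\xi_N$ is $\mathcal F_{N-1}$-measurable.

Let $h_N=\int(f_N^{1/2}-q^{1/2})^2$ and $D_N=\sum_{r=2}^4|F_r-{\rm tr}A^r|$. If $D_N\le1/2$, the point $(F_2^{1/2},F_3F_2^{-3/2},F_4F_2^{-2})$ is within $CD_N$ of $(1,\gamma,\kappa)$. The map $(s,\gamma,\kappa)\mapsto\psi_{s,\gamma,\kappa}$ is locally Lipschitz into $L^2(\mathbb R)$, and $\int\psi_{1,\gamma,\kappa}^2=1+O(\gamma^2+\kappa^2)$. Lemma S3 therefore gives

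$$h_N^{1/2}\le C(D_N+\gamma^2+\kappa^{5/4}+N^{-1}).$$

This holds trivially if $D_N>1/2$. By Lemma S4,

$$\eta=\sum_{N=N_1+1}^{n-L}Eh_N\le C(N_1^{-1}+\kappa^{1/2}\log n+n\gamma^4+n\kappa^{5/2})=CN_1^{-1}+o(1).$$

Put $u_N=\{q(\xi_N)/f_N(\xi_N)\}^{1/2}-1$ and $\Pi=\prod_N(1+u_N)^2$, over the same range of $N$. Then $E(u_N\mid\mathcal F_N)=-h_N/2$ and $E(u_N^2\mid\mathcal F_N)\le h_N$. Hence $E\sum u_N^2\le\eta$ and, by orthogonality of martingale differences, $E|\sum u_N|\le\eta^{1/2}+\eta/2$. Moreover,

$$(1-\Pi)_+\le2\Big|\sum u_N\Big|+4\sum u_N^2.$$

This follows from $\log(1+u)\ge u-u^2$ if $\sum u_N^2\le1/4$, and is trivial otherwise.

For any Borel set $\mathcal E$, successive conditioning shows that $E[\Pi\,1\{(Y^*,\xi_{n-L},\ldots,\xi_{N_1+1})\in\mathcal E\}]$ is at most the product measure of $\mathcal E$. The distance is thus at most $E(1-\Pi)_+\le2\eta^{1/2}+5\eta$. ∎

Let $G_L$ be the Gaussian orthogonal ensemble matrix of order $L$, with variance $1$ on the diagonal and $1/2$ off it. For a symmetric $B$ of order $L$, let $P_B$ be the law of the Helmert contrasts of the diagonal of $UBU^{\rm T}$, where $U$ is uniform on the orthogonal group. Let $\mathcal N$ be the standard normal law on $\mathbb R^{L-1}$, and let $\eta_K(B)$ be one minus the total mass of the minimum $P_B\wedge K\mathcal N$.

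**Lemma S6.** *If $\kappa\to0$ and $L\ge2$ is fixed, then $Y_L\to G_L$ in total variation, and*

$$\lim_{K\to\infty}\limsup_nE\eta_K(Y_L)=0.$$

*Proof.* For an $n\times L$ standard normal matrix $Z$, $Y_L$ has the law of

$$2^{-1/2}(Z^{\rm T}Z/n)^{-1/2}Z^{\rm T}AZ(Z^{\rm T}Z/n)^{-1/2}.$$

As $\|A\|_{\rm op}\to0$, the central limit theorem gives $Y_L\to G_L$ in distribution.

We use the following standard fact. Let $\Psi(B,U)$ be smooth with values in a Euclidean space, and suppose that $\Psi(B_0,\cdot)$ is a submersion at almost every $U$. Then $\mathcal L\{\Psi(B_0,U)\}$ is absolutely continuous, and $B\mapsto\mathcal L\{\Psi(B,U)\}$ is continuous in total variation at $B_0$. To see this, discard an arbitrarily small mass and use a finite partition of unity. On each piece, $\Psi(B,\cdot)$ can be completed by fixed coordinates to a diffeomorphism for all $B$ near $B_0$, and the change of variables formula applies.

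First take $B$ of order $2L$, and let $\Psi$ be the leading $L\times L$ block of $UBU^{\rm T}$. If $B'$ is the lower left block of $UBU^{\rm T}$, the range of the differential contains $\Omega B'+(\Omega B')^{\rm T}$ for every $L\times L$ matrix $\Omega$. So $\Psi$ is a submersion whenever $B'$ is invertible. By Fubini's theorem, the fact applies at almost every value of $G_{2L}$. Orthogonal invariance and a Skorokhod representation of $Y_{2L}\to G_{2L}$ now give the first claim.

Next take $B$ of order $L$, and let $\Psi$ give the Helmert contrasts of the diagonal. A rotation in the $(i,j)$ plane moves the diagonal along the difference of the $i$th and $j$th coordinate vectors, at rate $2(UBU^{\rm T})_{ij}$. So $\Psi$ is a submersion when no off-diagonal entry vanishes. At almost every value of $G_L$, therefore, $\eta_K$ is continuous and decreases to zero as $K\to\infty$. Weak convergence and dominated convergence give the second claim. ∎

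*Proof of Theorem 4.* Fix a power of two, $N_0\ge2$. For a set $I$ of $N_0$ indices, let $\omega_I$ be the off-diagonal part of the corresponding principal submatrix of $Y$. Let $\Gamma$ be the law of the off-diagonal part of $G_{N_0}$. We first show that

$$\delta_n={\rm TV}\{\mathcal L(\omega_I,y),\,\Gamma\otimes\mathcal L(y)\}\to0.\tag{S7}$$

By permutation invariance, $\delta_n$ does not depend on $I$.

Given $\varepsilon>0$, make the following choices in order:

- $N_1$, so that the bound in Lemma S5 is below $\varepsilon$;
- $K$, so that $\limsup_nE\eta_K(Y_{N_1})<\varepsilon$;
- an integer $J>K/\varepsilon^2$.

Put $L=JN_0$. Let $Y^*$ be the trailing $L\times L$ block of $Y$, and split its indices into sets $I_1,\ldots,I_J$ of size $N_0$.

Write $\Xi=(Y^*,\xi_{n-L},\ldots,\xi_{N_1+1})$, $P_1=\mathcal L(\Xi)$ and $Q_1=\mathcal L(G_L)\otimes q^{\otimes(n-L-N_1)}$. By Lemmas S5 and S6, ${\rm TV}(P_1,Q_1)<\varepsilon$ for large $n$. Let $P=\mathcal L(\Xi,\xi_2,\ldots,\xi_{N_1})$ and $Q=Q_1\otimes\mathcal N$, where $\mathcal N$ now has dimension $N_1-1$. With $u=d(P_1\wedge Q_1)/dP_1$, define

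$$P'(\mathcal E)=E\Big\{u(\Xi)\int1_{\mathcal E}(\Xi,x)\,(P_{Y_{N_1}}\wedge K\mathcal N)(dx)\Big\}.$$

Given $\mathcal F_{N_1}$, the vector $\Xi$ is fixed and $(\xi_2,\ldots,\xi_{N_1})$ has law $P_{Y_{N_1}}$. Hence $P'\le P$ and $P'\le KQ$, and $P'$ has mass at least $1-2\varepsilon$. Let $f=dP'/dQ$, so that $E_Qf^2\le K$.

Since ${\rm tr}Y=0$, the vector $y$ is a fixed function of the diagonal of $Y^*$ and of $\xi_2,\ldots,\xi_{n-L}$. Under $Q$, therefore, the $\omega_{I_i}$ have law $\Gamma$ and are independent of each other and of $y$. The functions

$$f_i=E_Q(f\mid\omega_{I_i},y)-E_Q(f\mid y)\qquad(i=1,\ldots,J)$$

are then projections of $f$ on mutually orthogonal subspaces of $L^2(Q)$. For some $i$, $E_Q|f_i|\le(K/J)^{1/2}<\varepsilon$. Restoring the mass $P-P'$ gives $\delta_n\le3\varepsilon$, which proves (S7).

Now let $O$ be a normalized Hadamard matrix of order $N_0$, that is, an orthogonal matrix with entries $\pm N_0^{-1/2}$. Then

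$$(OY_{N_0}O^{\rm T})_{ii}=N_0^{-1}{\rm tr}Y_{N_0}+\sum_{j\ne j'}O_{ij}O_{ij'}Y_{jj'}.$$

The Helmert contrasts of this diagonal are thus a linear function of $\omega_I$ alone, where $I=\{1,\ldots,N_0\}$. This function maps $\Gamma$ to the standard normal law, because $G_{N_0}$ is orthogonally invariant.

Conjugating $Y$ by ${\rm diag}(O,I_{n-N_0})$ preserves its law and leaves $\xi_N$ unchanged for $N>N_0$. By (S7), $(\xi_2,\ldots,\xi_{N_0})$ is therefore standard normal and independent of $(\xi_{N_0+1},\ldots,\xi_n)$, up to total variation $o(1)$. Finally, $q\to\varphi$ in total variation, so Lemma S5 with $L=0$ gives

$$\limsup_n{\rm TV}\{\mathcal L(\xi),Q_{1,\gamma,\kappa}\}\le CN_0^{-1/2}.$$

Let $N_0\to\infty$. ∎

### S5. Proofs of Corollary 1 and of the lower bounds

Write $\vartheta=(s,\gamma,\kappa)$. The map $\vartheta\mapsto\psi_\vartheta$ is continuously differentiable into $L^2(\mathbb R)$, and $\psi_\vartheta\ne0$ almost everywhere. By dominated convergence, $q_\vartheta^{1/2}$ is also continuously differentiable into $L^2(\mathbb R)$. At $(1,0,0)$ the scores are $x^2-1$, $2^{1/2}{\rm He}_3/3$ and ${\rm He}_4/2$, so the information matrix is ${\rm diag}(2,4/3,6)$.

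Such a family is locally asymptotically normal, uniformly near $(1,0,0)$ (Bickel et al., 1993, Proposition 2.1.2). Specifically, suppose that $\vartheta_n\to(1,0,0)$ and $n^{1/2}(\vartheta_n'-\vartheta_n)\to h$. Under $Q_{\vartheta_n}$, the log likelihood ratio of $Q_{\vartheta_n'}$ converges to $N(-\Delta^2/2,\Delta^2)$, where

$$\Delta^2=2h_1^2+\tfrac43h_2^2+6h_3^2.\tag{S8}$$

By the Neyman–Pearson lemma, a test of asymptotic level $\alpha$ has type II error at least $\Phi(z_\alpha-\Delta)-o(1)$. The two errors of any test sum to at least $2\Phi(-\Delta/2)-o(1)$. The total variation distance tends to zero exactly when $h=0$.

*Corollary 1.* Sufficiency follows from Theorem 4 and the case $h=0$. Conversely, closeness to a centred normal sample implies that $\langle y^3\rangle$ and $\langle y^4\rangle-3$ are $O_p(n^{-1/2})$. By Lemma S1, $\gamma$ and $\kappa$ are $O(n^{-1/2})$. Theorem 4 therefore applies, and (S8) forces every limit point of $n^{1/2}(\gamma,\kappa)$ to be zero. ∎

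For the lower bounds we apply Theorem 4 conditionally on the eigenvalues. Let $s$ be a function of the eigenvalues, and suppose that

$$(s,\gamma_k,\kappa_k)=\vartheta_n+o_p(n^{-1/2}),$$

where $\vartheta_n\to(1,0,0)$ is nonrandom and satisfies the rate conditions of Theorem 4. That theorem and the case $h=0$ show that the conditional law of $s\xi$ is within $o_p(1)$ of $Q_{\vartheta_n}$. Averaging gives

$${\rm TV}\{\mathcal L(s\xi),Q_{\vartheta_n}\}\to0.\tag{S9}$$

By (S3), an invariant test of $R(k)$ is a function of $\xi$. All the models below have equal noise variances and equal $\sigma_i^2$.

*Theorem 2(ii).* Choose $m\le M$ with $m\sim\rho n^{3/4}$, and put $k=m-1$. Let

$$\chi(\nu)=\nu^3-k-3(\nu-k)(\nu^2+k)/n+2(\nu-k)^3/n^2.$$

For $\nu=O(k^{1/3})$, we have $\chi(\nu)=\nu^3-k+o(k)$ and $\chi'(\nu)=O(k^{2/3})$. In particular, $\chi$ has a root $\nu^*\sim k^{1/3}$.

Let $\bar s\sim n^{1/2}$ be the median of the smallest singular value of the $m\times n$ score matrix, and set $\sigma_i^2=\tau^2\nu^*/\bar s^2$. Then $m\sigma_m^2/\tau^2\to\rho^{4/3}>\theta$, so the model belongs to $\mathcal M(M)$ for large $n$.

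The smallest singular value is a 1-Lipschitz function of normal variables, so it equals $\bar s+O_p(1)$. Lemma S2 then gives $\nu_m=\nu^*+o_p(1)$. By (S4),

$$\pi_3=\chi(\nu_m)+o_p(1)=o_p(k^{2/3}),\qquad\pi_2=k\{1+o_p(1)\}.$$

Since $\bar a=O_p(k/n)$, we also have

$$\pi_4=\nu_m^4\{1+o_p(1)\}+O_p(k).\tag{S10}$$

Hence $n^{1/2}\gamma_k\to0$ and $n^{1/2}\kappa_k\to\rho^{-2/3}$ in probability.

The Helmert contrasts of a standard normal sample have law $Q_{1,0,0}$. Apply (S9), and (S8) with $h=(0,0,\rho^{-2/3})$. The rule accepts $H_{m-1}$ with probability at least $\Phi(z_\alpha-6^{1/2}\rho^{-2/3})-o(1)$, and on that event $\hat m<m$. ∎

*Lower bound in Theorem 3(i).* Choose $k\le M-1$ with $k\sim\rho n^{7/9}$. Compare the models with $m=k$ and $m=k+1$, each with $\sigma_i^2=\theta\tau^2/m$. A correct estimate requires acceptance of $H_k$ in the first model and rejection in the second.

In the first model, $\gamma_k=g_k+o_p(n^{-1/2})$ by Lemma S2(a), and $\kappa_k=O_p(1/k)$. In the second, $\nu_m=(\theta n/k)\{1+o_p(1)\}$. Lemma S2(c) and the expansion (S10) give

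$$n^{1/2}(\gamma_k-g_k)\to\theta^3\rho^{-9/2},\qquad\kappa_k=O_p(n^{-2/3}).$$

Since $g_k=O(n^{-7/18})$, (S9) applies in both models. Use (S8) with $\vartheta_n=(1,g_k,0)$ and $h=(0,\theta^3\rho^{-9/2},0)$. One of the two error probabilities is at least $\Phi(-\Delta/2)-o(1)$, where $\Delta/2=3^{-1/2}\theta^3\rho^{-9/2}$. ∎

*Lower bound in Theorem 3(ii).* Use the same two models with $k\sim\rho n^{5/6}$. In both, the preceding calculation now gives $\gamma_k=g_k+o_p(n^{-1/2})$ and $\kappa_k=o_p(n^{-1/2})$.

By (S3) and (S6), the Helmert contrasts of $R(k)/\bar R(k)$ are a known multiple of $s_k\xi$. By (S5), $s_k=1+o_p(1/k)$ in the first model, while in the second

$$s_k=1+\frac{\nu_m^2}{2k}\{1+o_p(1)\},\qquad n^{1/2}(s_k-1)\to\tfrac12\theta^2\rho^{-3}.$$

It remains to remove the information in $\bar R(k)$. In each model, scale the covariance matrix at random so that $\log\tau^2$ is uniform on $[0,1]$. By (S3) and Lemma S2,

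$$\log\{n\bar R(k)/(n-k)\}=\log\tau^2+o_p(1),$$

where the remainder and $s_k\xi$ are jointly independent of $\tau^2$. Shifting a uniform variable by $o_p(1)$ changes its law by $o_p(1)$ in total variation. So in both models, up to total variation $o(1)$, the left side is uniform on $[0,1]$ and independent of $s_k\xi$.

Any test of $R(k)$ is therefore asymptotically a randomized test of $s_k\xi$. Apply (S9), and (S8) with $h=(\theta^2\rho^{-3}/2,0,0)$, for which $\Delta/2=2^{-3/2}\theta^2\rho^{-3}$. The worst-case error is at least the error averaged over $\tau^2$, and the bound follows.

In both parts of Theorem 3, necessity of the condition on $M$ follows by applying the lower bound along a subsequence. ∎
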